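\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{situation}[theorem]{Situation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\overline{Q}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{A Short Convergence Proof for Replicated Simulated Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gripon, L\"owe and Vermet have given a condition on the cooling schedule under
which Replicated Simulated Annealing converges in distribution. We prove their
theorem from first principles, using one bounded functional whose decrease along
the chain is computed by expanding a square. No eigenvalue estimate and no
decomposition of the energy landscape is needed. The proof works under the optimal
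condition on the schedule. It also yields their second theorem, in which the
coupling between the replicas grows with time.
\end{abstract}

\section{Introduction}

Training a neural network with binary weights means minimizing a rugged energy
function $E$ on a cube $\{-1,+1\}^N$. Baldassi et al.\ \cite{Baldassi} argue that
the useful minima are those surrounded by many others. To find them, they run
Simulated Annealing \cite{KGV,GG} on several copies of the network that attract each
other with a strength $\gamma$. This algorithm is called \emph{Replicated Simulated
Annealing}.

Its convergence was studied by Gripon, L\"owe and Vermet \cite{GLV}. Suppose that
$\gamma$ is fixed and that the $k$-th stage of the algorithm consists of $T_k$ steps
at inverse temperature $\beta_k$. The main theorem of \cite{GLV} says that the
distribution of the process has the same limit as the Gibbs measures, provided that
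\begin{equation}\label{eq:GLV}
\sum_{k=1}^n T_k e^{-\beta_k m}-n\log\kappa_1\longrightarrow\infty .
\end{equation}
Here $m$ is the critical height of the energy landscape and $\kappa_1\ge1$ is a
constant. The proof in \cite{GLV} quotes the spectral gap estimate of Holley and
Stroock \cite{HS} and then refers to Azencott \cite[Section 7]{Azencott}. When this
route is written out, one must also control the negative eigenvalues, and one must
pass from a weighted $L^2$ norm to the supremum norm with a constant that does not
depend on the temperature. The direct comparison of the two norms loses a factor
that is exponential in $\beta$.

There are many other convergence proofs for Simulated Annealing. The short ones do
not cover all schedules allowed by \eqref{eq:GLV}. Arguments by ergodic coefficients
\cite{GG,MRS,AF} replace $m$ by a constant that is larger in general, and the
differential inequality of \cite{HS} needs a bound on the speed of cooling. Sharp
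criteria, in the form of a divergent series or integral, are due to Hajek
\cite{Hajek} and Tsitsiklis \cite{Tsitsiklis} for convergence to the set of minima,
and to Chiang and Chow \cite{CC} for convergence of the distribution; see also
\cite{CK,NP,Miclo,Catoni}. They rest on a finer study of the chain, through its
hierarchy of cycles and time scales or through its orders of recurrence.

In this note we give a direct proof of the theorem of \cite{GLV}, assuming only that
$\sum_k T_ke^{-\beta_km}=\infty$. This criterion belongs to the classical theory just
mentioned, and our contribution is the proof. To give an idea of it, let $\nu$ be
the current distribution and $\pi$ the current Gibbs measure, and consider
\begin{equation}\label{eq:V}
V(\nu,\pi):=\sum_{x}\sum_{z}\frac{\nu(z)^2}{\nu(z)+\pi(z)/\pi(x)} .
\end{equation}
This quantity lies between $0$ and the number of states. A step of the chain lowers
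it by at least a constant times $e^{-\beta m}$ times the squared distance to
equilibrium. All changes of temperature together raise it by a bounded amount,
because each ratio $\pi(z)/\pi(x)$ is monotone in $\beta$. So the distance to
equilibrium cannot stay away from zero if the series diverges.

Several ingredients are borrowed. The inner sum in \eqref{eq:V} is, up to a factor
and terms depending only on total masses, the triangular discrimination
\cite{Topsoe}, and it is classical that such divergences decrease under Markov
kernels. The use of Cauchy--Schwarz along a path of least elevation comes from
\cite{HS}, and our treatment of parity resembles the use of odd cycles in \cite{DS}.
Telescoping to obtain a convergent weighted series is also the starting point of
\cite{CK}. Monotone unnormalized invariant measures are used in \cite{Moumeni}, and
the summability of the increments of the Gibbs measures is used in \cite{MRS,AF}.
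What we have not seen elsewhere is the combination in \eqref{eq:V} of a bounded
divergence with a separate normalization of the Gibbs measure for every state $x$.

Section 2 describes the algorithm. In Section 3 we prove convergence, first for
fixed and then for growing $\gamma$. None of the cited results is used in the
proofs. We conclude in Section 4.

\section{Replicated Simulated Annealing}

Let $\Sigma=\{-1,+1\}^N$ and let $E:\Sigma\to\mathbb R$ have minimum $0$. As in
\cite{GLV}, take an integer $y\ge2$ and a coupling $\gamma>0$. The state space is
$\Omega:=\Sigma^y$, and $K:=|\Omega|$. For $x=(\sigma^1,\dots,\sigma^y)\in\Omega$ put
\[
U(x):=\sum_{a=1}^yE(\sigma^a),\qquad M_i(x):=\sum_{a=1}^y\sigma_i^a ,
\]
and for $\beta\ge0$ define the probability measures
\[
\mu_0(x):=\frac1\Gamma\prod_{i=1}^N\cosh(\gamma M_i(x)),\qquad
\Q_\beta(x):=\frac1{Z_\beta}\,\mu_0(x)e^{-\beta U(x)} .
\]
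Write $z\sim v$ if the states $z$ and $v$ differ in exactly one of their $Ny$ spins.
The algorithm proposes a Metropolis move for $\mu_0$ and accepts it according to the
change in $U$. Its transition matrix is
\[
S_\beta(z,v):=\frac1{Ny}\min\Big\{1,\frac{\mu_0(v)}{\mu_0(z)}\Big\}\,
e^{-\beta(U(v)-U(z))^+}\qquad(z\sim v),
\]
with the remaining mass on the diagonal. (In \cite{GLV} the energy difference is
printed with the opposite sign. The sign above is the one that gives the invariant
measure stated there.) For $z\sim v$ we have
\begin{equation}\label{eq:flow}
\Q_\beta(z)S_\beta(z,v)=\frac{\min\{\mu_0(z),\mu_0(v)\}}{Ny\,Z_\beta}\,
e^{-\beta\max\{U(z),U(v)\}},
\end{equation}
so $S_\beta$ is reversible with respect to $\Q_\beta$.

We fix a state $o=(\sigma,\dots,\sigma)$ with $E(\sigma)=0$. It minimizes $U$ and
maximizes $\mu_0$, hence it maximizes every $\Q_\beta$. A spin flip at $o$ changes
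one $|M_i|$ from $y$ to $y-2$, and therefore
\begin{equation}\label{eq:hold}
S_\beta(o,o)\ge h_\gamma:=1-\frac{\cosh(\gamma(y-2))}{\cosh(\gamma y)}>0 .
\end{equation}

\section{Convergence of the annealing process}

A cooling schedule consists of numbers $0\le\beta_1\le\beta_2\le\cdots$ and integers
$T_n\ge1$. We treat the case of a fixed $\gamma$ first, and then let $\gamma$ increase
from stage to stage. For a signed measure $\rho$ we write
$\|\rho\|:=\sum_x|\rho(x)|$. Thus $\|\rho\|_\infty\le\|\rho\|$, and
$\|\rho P\|\le\|\rho\|$ for every transition matrix $P$.

\subsection{Fixed $\gamma$}

Let $\nu_0$ be any probability measure on $\Omega$, and let
$\nu_n:=\nu_{n-1}S_{\beta_n}^{T_n}$ be the distribution after $n$ stages. Let
$H(x,z)$ be the minimum, over all nearest neighbor paths from $x$ to $z$, of the
largest value of $U$ on the path. The critical height is
\begin{equation}\label{eq:m}
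m:=\max_{x,z\in\Omega}\big(H(x,z)-U(x)-U(z)\big)\ge0 .
\end{equation}
At a fixed temperature we only use the following properties of the chain.

\begin{situation}\label{sit}
$P$ is a transition matrix on $\Omega$, reversible with respect to a strictly
positive probability measure $\pi$, and $\lambda\in(0,1]$ is such that
\begin{itemize}
\item[(a)] $\pi$ is maximal at $o$, and $P(o,o)\ge\lambda$;
\item[(b)] every $x$ is joined to $o$ by a self-avoiding path whose steps $(z,v)$
satisfy $\pi(z)P(z,v)\ge\lambda\pi(x)$.
\end{itemize}
\end{situation}

By \eqref{eq:m}, every $x$ is joined to $o$ by a self-avoiding path on which
$U\le U(x)+m$. So \eqref{eq:flow} and \eqref{eq:hold} show that $P=S_\beta$ and
$\pi=\Q_\beta$ are in Situation \ref{sit} with
\begin{equation}\label{eq:lambda}
\lambda=ce^{-\beta m},\qquad c:=\min\Big\{h_\gamma,\ \frac{\min_z\mu_0(z)}{Ny}\Big\}.
\end{equation}
Recall the functional $V$ from \eqref{eq:V}. Each of its inner sums is at most
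$\sum_z\nu(z)=1$, so $0\le V\le K$.

\begin{proposition}\label{prop:step}
In Situation \ref{sit}, every probability measure $\nu$ satisfies
\[
V(\nu,\pi)-V(\nu P,\pi)\ge\frac{\lambda}{64K^2}\,\|\nu P-\pi\|^2 .
\]
\end{proposition}

\begin{proof}
Put $\nu':=\nu P$. Fix $x$, and let
\[
w:=\frac{\pi}{\pi(x)},\qquad g:=\frac{\nu}{\nu+w},\qquad g':=\frac{\nu'}{\nu'+w}.
\]
The contribution of $x$ to $V(\nu,\pi)-V(\nu',\pi)$ is
$\Delta_x:=\sum_z\nu(z)g(z)-\sum_z\nu'(z)g'(z)$. We have
\begin{equation}\label{eq:square}
\Delta_x=\sum_{z,v}\big(\nu(z)+w(z)\big)P(z,v)\big(g(z)-g'(v)\big)^2 .
\end{equation}
Indeed, expand the square. Since $(\nu+w)g=\nu$ and $(\nu+w)P=\nu'+w$, the three
resulting sums are $\sum\nu g$, $-2\sum\nu'g'$ and $\sum\nu'g'$.

Take the path from $x$ to $o$ given by (b). If its length is odd, append the step
$(o,o)$. This gives a path $x=x_0,\dots,x_r=o$ of even length $r\le K$ that uses no
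edge twice. By (a), (b) and reversibility, $w(z)P(z,v)\ge\lambda$ on each of its
edges, in both directions. Hence the $r$ successive differences of the sequence
\[
g'(x_0),\ g(x_1),\ g'(x_2),\ g(x_3),\ \dots,\ g'(x_r)
\]
appear squared in distinct terms of \eqref{eq:square}, each with weight at least
$\lambda$. By Cauchy--Schwarz,
\[
\Delta_x\ge\frac\lambda K\big(g'(x)-g'(o)\big)^2 .
\]
Let $\theta:=\nu'(o)/\pi(o)$, which does not depend on $x$. Then $g'(x)$ and $g'(o)$
are the values of $s\mapsto s/(1+s)$ at $\nu'(x)$ and at $\theta\pi(x)$. By (a) both
points lie in $[0,1]$, where this function has slope at least $1/4$. Therefore
\[
\sum_x\Delta_x\ge\frac{\lambda}{16K}\sum_x\big(\nu'(x)-\theta\pi(x)\big)^2
\ge\frac{\lambda}{16K^2}\,\|\nu'-\theta\pi\|^2 .
\]
Finally, comparing total masses gives $|1-\theta|\le\|\nu'-\theta\pi\|$, and so
$\|\nu'-\pi\|\le2\|\nu'-\theta\pi\|$.
\end{proof}

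As in \cite{GLV}, let $\vep_n:=\|\Q_{\beta_n}-\nu_n\|_\infty$ and
$\mathcal N_0:=\{x:U(x)=0\}$.

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:div}
\sum_{k=1}^\infty T_ke^{-\beta_km}=\infty ,
\end{equation}
which is the case under \eqref{eq:GLV}. Then $\vep_n\to0$ for every $\nu_0$. If
$\beta_n\to\infty$, the common limit of $\nu_n$ and $\Q_{\beta_n}$ is
$\Q_\infty:=\mu_0(\,\cdot\mid\mathcal N_0)$.
\end{theorem}

\begin{proof}
We count single steps. Let $b_t$ be the inverse temperature in step $t\ge1$, and put
\[
\pi_t:=\Q_{b_t},\qquad p_0:=\nu_0,\qquad p_t:=p_{t-1}S_{b_t},\qquad
d_t:=\|p_t-\pi_t\| .
\]
For $s\in[0,1]$ and $w,w'>0$,
\[
\Big|\frac{s^2}{s+w}-\frac{s^2}{s+w'}\Big|
=\frac{s}{s+w}\,\frac{s}{s+w'}\,|w-w'|
\le\Big|\frac1{1+w}-\frac1{1+w'}\Big| .
\]
For each pair $(x,z)$ the sequence $(1+\pi_t(z)/\pi_t(x))^{-1}$ is monotone in $t$
with values in $[0,1]$, and it is constant if $x=z$. Consequently
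\[
\sum_{t\ge1}\big|V(p_t,\pi_{t+1})-V(p_t,\pi_t)\big|\le K(K-1).
\]
Together with Proposition \ref{prop:step}, \eqref{eq:lambda} and $0\le V\le K$, this
gives by telescoping
\[
\frac{c}{64K^2}\sum_{t\ge1}e^{-b_tm}d_t^2
\le\sum_{t\ge1}\big(V(p_{t-1},\pi_t)-V(p_t,\pi_t)\big)\le K+K(K-1)=K^2 .
\]
Condition \eqref{eq:div} says that $\sum_te^{-b_tm}=\infty$. Hence $\liminf_td_t=0$.

The ratios $\pi_t(z)/\pi_t(o)$ are nonincreasing in $t$, and their sum over $z$ is
$1/\pi_t(o)$. So $\pi_t(z)=\pi_t(o)\cdot\pi_t(z)/\pi_t(o)$ is a product of two
monotone sequences in $[0,1]$, and
\begin{equation}\label{eq:BV}
\sum_{t\ge1}\|\pi_{t+1}-\pi_t\|\le2K .
\end{equation}
Moreover $d_{t+1}=\|(p_t-\pi_{t+1})S_{b_{t+1}}\|\le d_t+\|\pi_{t+1}-\pi_t\|$. Thus
$\limsup_td_t\le d_j+\sum_{t\ge j}\|\pi_{t+1}-\pi_t\|$ for every $j$. Letting
$j\to\infty$ along a subsequence on which $d_j\to0$, we obtain $d_t\to0$. In
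particular $\vep_n\le d_{T_1+\dots+T_n}\to0$. The last assertion holds because
$e^{-\beta U}$ tends to the indicator function of $\mathcal N_0$ as $\beta\to\infty$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains the theorem of \cite[Section 3.1]{GLV}. The constant
$\kappa_1$ comes there from a bound on the difference of two Gibbs measures, whose
derivation gives $\kappa_1=2|\Omega\setminus\mathcal N_0|$. Its value plays no role
here. We may also take $T_k=1$ for all $k$, so the theorem applies to every
nondecreasing schedule with a divergent series. For $m>0$ this includes the critical
schedule $\beta_k=\frac1m\log k$.
\end{remark}

The proof of the main theorem is now complete. In \cite{GLV} the divergence
\eqref{eq:div} is recorded as a requirement that follows from \eqref{eq:GLV}. We add
a proof that it is also necessary for convergence from every state and every
starting stage.

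\begin{proposition}\label{prop:nec}
If the series in \eqref{eq:div} converges, then there are $j$ and $x$ such that
$\vep_n\not\to0$ for the schedule $(\beta_k,T_k)_{k\ge j}$ started from $\delta_x$.
\end{proposition}

\begin{proof}
The assumption forces $m>0$. Concatenating paths gives
$H(x,z)\le\max\{H(x,v),H(v,z)\}$ for all $x,v,z$. Taking $v=o$ and using $U\ge0$, we
see that $m=\max_x(H(x,o)-U(x))$. Choose a maximizer $x$ and let
$A:=\{z:H(x,z)<H(x,o)\}$. Then $x\in A$ and $o\notin A$. For $z\in A$ the
concatenation inequality gives $H(z,o)\ge H(x,o)$, so $U(z)\ge H(z,o)-m\ge U(x)$.
Every state $v\notin A$ with a neighbor in $A$ has $U(v)\ge H(x,o)=U(x)+m$.

Keep the notation of the last proof and let $\rho_t:=\mathbf 1_A\,\pi_t/\pi_t(x)$.
These measures are nonincreasing in $t$, because $U\ge U(x)$ on $A$. By
reversibility and \eqref{eq:flow},
\[
\|\rho_tS_{b_t}-\rho_t\|=2\sum_{z\in A,\,v\notin A}\rho_t(z)S_{b_t}(z,v)
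=O(e^{-b_tm}).
\]
Hence $\eta_s:=\sum_{t\ge s}\|\rho_tS_{b_t}-\rho_{t+1}\|$ tends to $0$. Since
$\delta_x\le\rho_s$ and $\rho_{t+1}(o)=0$, for all $t\ge s$ we have
\[
(\delta_xS_{b_s}\cdots S_{b_t})(o)\le\|\rho_sS_{b_s}\cdots S_{b_t}-\rho_{t+1}\|
\le\eta_s .
\]
On the other hand $\pi_t(o)\ge1/K$. It suffices to choose a stage $j$ whose first
step $s$ satisfies $\eta_s<1/K$.
\end{proof}

\subsection{Growing $\gamma$}

Now let $\beta_1>0$, and let stage $n$ use the coupling $\gamma_n$, where
$0<\gamma_1\le\gamma_2\le\cdots$. Write $q_n:=\Q_{\beta_n,\gamma_n}$ for the measure
$\Q_{\beta_n}$ with $\gamma=\gamma_n$. It is the Gibbs measure at inverse temperature
$\beta_n$ of the energy
\[
F_n(x):=U(x)+\frac1{\beta_n}\sum_{i=1}^N
\log\frac{\cosh(\gamma_ny)}{\cosh(\gamma_nM_i(x))},
\]
whose minimum is $F_n(o)=0$. (In \cite{GLV} the energy is printed with $\gamma_n$ in
front of $\log\cosh$ and without subtracting its minimum. We use the form that has
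$q_n$ as its Gibbs measure, normalized as formula \eqref{eq:m} requires.) Following
\cite[Section 3.2]{GLV}, we define $m_n$ by \eqref{eq:m} with $F_n$ in place of $U$
and use the Metropolis chain
\[
P_n(z,v):=\frac1{Ny}\,e^{-\beta_n(F_n(v)-F_n(z))^+}\qquad(z\sim v).
\]
Thus $\nu_n:=\nu_{n-1}P_n^{T_n}$.

For $0\le s\le y$ the function $\gamma\mapsto\cosh(\gamma s)/\cosh(\gamma y)$ is
nonincreasing, since its logarithmic derivative is
$s\tanh(\gamma s)-y\tanh(\gamma y)\le0$. This has two consequences. First,
$q_n(z)/q_n(o)$ is nonincreasing in $n$, so the argument for \eqref{eq:BV} gives
\begin{equation}\label{eq:BV2}
\sum_{n\ge1}\|q_{n+1}-q_n\|\le2K .
\end{equation}
Second, $P_n(o,o)\ge h_{\gamma_n}\ge h_{\gamma_1}$. Since also
$q_n(z)P_n(z,v)=\min\{q_n(z),q_n(v)\}/(Ny)$ for $z\sim v$, the pair $P_n,q_n$ is in
Situation \ref{sit} with
\[
\lambda_n=c'e^{-\beta_nm_n},\qquad c':=\min\{h_{\gamma_1},1/(Ny)\}.
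\]
The analysis in \cite{GLV} rests on the following contraction estimate, which we can
now read off from Proposition \ref{prop:step}.

\begin{proposition}\label{prop:contr}
There are constants $\kappa_3>0$ and $C\in(0,1)$ such that
\begin{equation}\label{eq:contr}
\|\rho P_n^T\|_\infty\le\kappa_3\big(1-Ce^{-\beta_nm_n}\big)^T\|\rho\|_\infty
\end{equation}
for all $n,T\ge1$ and all signed measures $\rho$ of total mass zero.
\end{proposition}

\begin{proof}
The distance $\|\delta_xP_n^t-q_n\|$ is nonincreasing in $t$. Summing Proposition
\ref{prop:step} over $\tau$ steps therefore gives
$\tau\lambda_n\|\delta_xP_n^\tau-q_n\|^2\le64K^3$. Take
$\tau:=\lceil256K^3/\lambda_n\rceil\le257K^3/\lambda_n$, so that
$\|\delta_xP_n^\tau-q_n\|\le1/2$ for all $x$. From
$\rho P_n^\tau=\sum_x\rho(x)(\delta_xP_n^\tau-q_n)$ we get
$\|\rho P_n^\tau\|\le\|\rho\|/2$. Iterating, and using $2^{-s}\le1-s/2$ on $[0,1]$,
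\[
\|\rho P_n^T\|\le2^{1-T/\tau}\|\rho\|\le2\Big(1-\frac1{2\tau}\Big)^T\|\rho\| .
\]
So we may take $\kappa_3=2K$ and $C=c'/(514K^3)$.
\end{proof}

\begin{theorem}\label{thm:second}
Let $\kappa_3>0$ and $C\in(0,1)$ be any constants for which \eqref{eq:contr} holds. If
\[
u_n:=\kappa_3^n\prod_{k=1}^n\big(1-Ce^{-\beta_km_k}\big)^{T_k}\longrightarrow0,
\]
then $\|\nu_n-q_n\|_\infty\to0$ for every $\nu_0$. If moreover $\beta_n\to\infty$ and
$\gamma_n\to\infty$, the common limit of $\nu_n$ and $q_n$ is the uniform
distribution on $\{(\sigma,\dots,\sigma):E(\sigma)=0\}$.
\end{theorem}

\begin{proof}
Iterate the identity
$\nu_n-q_n=(\nu_{n-1}-q_{n-1})P_n^{T_n}+(q_{n-1}-q_n)P_n^{T_n}$ down to a stage
$j\ge1$. Apply \eqref{eq:contr} to the term containing $\nu_j-q_j$, and
$\|\rho P\|\le\|\rho\|$ to the others. This yields
\[
\|\nu_n-q_n\|_\infty\le\frac{u_n}{u_j}+\sum_{k\ge j}\|q_{k+1}-q_k\| .
\]
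Let $n\to\infty$ and then $j\to\infty$, using \eqref{eq:BV2}. For the last
assertion, $q_n(x)/q_n(o)$ equals $1$ if $U(x)=0$ and $|M_i(x)|=y$ for all $i$, and
tends to $0$ otherwise.
\end{proof}

\begin{remark}
The theorem of \cite[Section 3.2]{GLV} assumes that
\[
u_n\Big(\vep_0+\sum_{k=1}^n\frac{\kappa_2e^{-(\beta_kB+\gamma_kB')}}{u_k}\Big)
\longrightarrow0,
\]
where $\vep_0$ is the initial error and $\kappa_2,B,B'$ are positive. (The exponent
is printed there with the index $n$; the recursion from which it is derived gives
$k$.) The bracket is positive and nondecreasing, so this assumption implies
$u_n\to0$. Hence Theorem \ref{thm:second} contains that theorem.
\end{remark}

\section{Conclusion}

We have derived the convergence of Replicated Simulated Annealing from the identity
\eqref{eq:square}, one path for each state, and the monotonicity of ratios of Gibbs
weights. For fixed $\gamma$ this proves the theorem of \cite{GLV} without the term
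$n\log\kappa_1$, under a condition that Proposition \ref{prop:nec} shows to be
optimal. For growing $\gamma$ the same inequality supplies the contraction estimate
with constants that do not depend on the stage. Our constants involve the size
$2^{Ny}$ of the state space, so the results are asymptotic, like those of \cite{GLV}.
We refer to that paper for the weight that the limit gives to dense regions and for
experiments in finite time.

\end{document}
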